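\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ftarget}{f_{\mathrm{target}}}
\newcommand{\mbar}{\bar{m}}

\begin{document}

\title{On the complexity of high-order coordinate descent\\
with box constraints: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate descent with regularized models of order~$p$ was analyzed
by Amaral, Andreani, Birgin, Marcondes, and Mart\'{\i}nez for smooth
nonconvex minimization on a box. They proved that first-order
$\varepsilon$-stationarity costs $O(\varepsilon^{-(p+1)/p})$
iterations for the variables of the current block and
$O(\varepsilon^{-(p+1)})$ iterations for all the variables. A short
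self-contained proof of this theorem is given here. The two bounds are
cases of one inequality, which estimates the projected gradient by the
decrease of the objective function over consecutive iterations. The
proof also saves a factor equal to the cycle length in the leading
term of the second bound. An example with three variables shows that,
under the same assumptions, the resulting bound has the right order in
both the tolerance and the cycle length.
\end{abstract}

\section{Introduction} \label{introduction}

Coordinate descent (CD) methods replace a large optimization problem
with a succession of small ones; see the survey by
Wright~\cite{wright}. Their analysis must deal with the fact that
stationarity in one block of variables may be lost when another block
moves. Powell~\cite{powell} showed that, with exact minimization along
the coordinates, this loss can recur forever. Regularization prevents
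it, because a long step is then accepted only if the objective
function decreases substantially.

Complexity bounds for regularized models were obtained
in~\cite{nesterovpolyak} for order two, in~\cite{bgmst} for arbitrary
order~$p$, and in~\cite{bm18} for constrained problems. Amaral,
Andreani, Birgin, Marcondes, and Mart\'{\i}nez~\cite{aabmm} used these
models in a CD method for box-constrained minimization. Their main
result \cite[Theorems~5.1 and~5.8]{aabmm} is that
$\varepsilon$-stationarity requires $O(\varepsilon^{-(p+1)/p})$
iterations in the current block and $O(\varepsilon^{-(p+1)})$
iterations in all the variables. Its proof starts from three lemmas
of~\cite{bm18} and goes through eight theorems. Iterations with a
large block gradient and iterations with a long step are counted
separately, each count is transferred to cycles, the counts are added,
and their two tolerances are balanced. In~\cite{bm22}, quadratic
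regularization with more general block constraints was studied. In
that case the two exponents coincide, and the proof counts long steps
and keeps track of the steps taken since the last visit to each block.
In~\cite{cristofari}, an $O(\varepsilon^{-2})$ bound was obtained for
a different, unconstrained method with $p=2$ and greedy selection of
the blocks.

We prove the result of~\cite{aabmm}, for the same algorithm and
every~$p$, from a single inequality. If the objective function
decreases by at most $\alpha\delta^{p+1}$ during $m$ consecutive
iterations, then, at each iterate they produce, the projected gradient
is at most
\[
C\delta^p + L_g (m-1)^{p/(p+1)} \delta
\]
in absolute value in every coordinate they visit. Here $\alpha$ is the
descent parameter, $L_g$ is a Lipschitz constant, and $C$ is explicit.
Taking $m=1$ gives the first bound, and taking for $m$ the cycle
length~$\mbar$ gives the second. There are no separate counts to
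transfer or to add. Since the steps of a cycle are estimated together,
the factor $\mbar^{p+1}$ in the number of cycles of~\cite{aabmm}
becomes~$\mbar^p$.

The ingredients are elementary and have precedents. The estimate for
one iteration is that of~\cite{bgmst,bm18}; we prove it again, so that
nothing is imported. Bounding the gradient by the decrease over a full
cycle is the approach of Beck and Tetruashvili~\cite{bt} to
first-order cyclic methods. Comparing an iterate with the one at which
a given coordinate was updated is common to~\cite{aabmm,bt,bm22}.

Section~\ref{cda} recalls the algorithm and analyzes one iteration.
Section~\ref{complexity} completes the proof. Section~\ref{discussion},
on which the proof does not depend, compares the statement with that
of~\cite{aabmm} and shows that the second bound is sharp.
Section~\ref{concl} contains final comments.

\medskip
\noindent
\textbf{Notation.} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the
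Euclidean and maximum norms, and $[v]_I$ for the subvector of~$v$ with
indices in~$I$.

\section{High-order coordinate descent with box constraints} \label{cda}

Let $\Omega = \{x \in \R^n \mid \ell \leq x \leq u\}$, where $\ell, u
\in \R^n$ and $\ell < u$, and let $f$ be continuously differentiable
on~$\Omega$. The problem is
\begin{equation} \label{problem}
\mbox{Minimize } f(x) \mbox{ subject to } x \in \Omega.
\end{equation}
Stationarity is measured by $g_P(x) = P_\Omega(x - \nabla f(x)) - x$,
where $P_\Omega$ is the Euclidean projection onto~$\Omega$. This
projection clips each coordinate to an interval, so, for every index
set~$I$,
\begin{equation} \label{nonexp}
\| [P_\Omega(v) - P_\Omega(w)]_I \| \leq \| [v-w]_I \|.
\end{equation}
The method below is Algorithm~4.1 of~\cite{aabmm} with its inner loop
written out.

\medskip
\noindent
\textbf{Algorithm~\ref{cda}.1.} The data are an integer $p \geq 1$,
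parameters $\alpha, \theta, \sigma_{\min} > 0$ and $\tau_2 \geq \tau_1
> 1$, and a point $x^0 \in \Omega$. For $k = 0, 1, 2, \dots$, perform
the following steps.

\begin{description}
\item[Step 1.] Select a nonempty block $I_k \subseteq \{1,\dots,n\}$
  and a differentiable model $M_k(x)$ that depends only on
  $[x]_{I_k}$. Put $\Omega_k = \{x \in \Omega \mid x_i = x_i^k \mbox{
    for } i \notin I_k\}$ and $\sigma \leftarrow 0$.

\item[Step 2.] With $Q(x) = M_k(x) + \sigma \|x - x^k\|^{p+1}$, find a
  trial point $z \in \Omega_k$ satisfying
  \begin{equation} \label{trial}
  Q(z) \leq M_k(x^k), \qquad
  \| [P_\Omega(z - \nabla Q(z)) - z]_{I_k} \| \leq \theta \|z - x^k\|^p.
  \end{equation}

\item[Step 3.] If
  \begin{equation} \label{descent}
  f(z) \leq f(x^k) - \alpha \|z - x^k\|^{p+1},
  \end{equation}
  finish the iteration with $x^{k+1} = z$. If not, replace $\sigma$
  with $\max\{\sigma_{\min}, \tau\sigma\}$ for some $\tau \in
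  [\tau_1,\tau_2]$ and return to Step~2.
\end{description}

Step~2 can always be carried out, since any global minimizer of~$Q$
on~$\Omega_k$ satisfies~(\ref{trial}). The accuracy required of the
models is that of \cite[Assumption~A2]{aabmm}.

\begin{assump} \label{amodel}
For some $L > 0$, every iteration~$k$ has $M_k(x^k) = f(x^k)$, and
each of its trial points~$z$ satisfies
\[
f(z) \leq M_k(z) + L \|z - x^k\|^{p+1}, \qquad
\| [\nabla f(z) - \nabla M_k(z)]_{I_k} \| \leq L \|z - x^k\|^p.
\]
\end{assump}

Throughout the paper,
\[
s_k = \|x^{k+1} - x^k\|, \qquad
\bar\sigma = \max\{\sigma_{\min}, \tau_2 (L+\alpha)\}, \qquad
C = \theta + L + (p+1)\bar\sigma.
\]

\begin{teo} \label{onestep}
Under Assumption~\ref{amodel}, every iteration~$k$ of
Algorithm~\ref{cda}.1 terminates, and
\begin{equation} \label{block}
\| [g_P(x^{k+1})]_{I_k} \| \leq C s_k^p.
\end{equation}
\end{teo}

\begin{pro}
By Assumption~\ref{amodel} and~(\ref{trial}), every trial point
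satisfies
\[
f(z) \leq f(x^k) - (\sigma - L) \|z - x^k\|^{p+1}.
\]
Thus, only values $\sigma < L + \alpha$ can be rejected, and the
iteration terminates with $\sigma \leq \bar\sigma$. At $z = x^{k+1}$,
the gradient of the regularization term has norm $(p+1)\sigma s_k^p$.
So, by (\ref{nonexp}), (\ref{trial}), and Assumption~\ref{amodel},
\[
\| [g_P(z)]_{I_k} \|
\leq \theta s_k^p + \| [\nabla f(z) - \nabla Q(z)]_{I_k} \|
\leq (\theta + L + (p+1)\sigma) s_k^p,
\]
which gives~(\ref{block}).
\end{pro}

\section{Complexity} \label{complexity}

A \textit{window} is a set $W = \{a, \dots, b-1\}$ of consecutive
iterations. It \textit{produces} the iterates $x^{a+1}, \dots, x^b$,
it \textit{ends} at~$x^b$, and its \textit{decrease} is $f(x^a) -
f(x^b)$. Given an integer $\mbar \geq 1$, the \textit{cycle} of index
$t = 0, 1, 2, \dots$ is the window $\{t\mbar, \dots, (t+1)\mbar -
1\}$. The bound for all the variables needs two more hypotheses, which
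are Assumptions~A3 and~A4 of~\cite{aabmm} in the form used in
Section~5 of that paper.

\begin{assump} \label{acycle}
In every cycle, the blocks $I_k$ cover $\{1,\dots,n\}$.
\end{assump}

\begin{assump} \label{alips}
For some $L_g > 0$ and all $x, y \in \Omega$, $\|g_P(x) -
g_P(y)\|_\infty \leq L_g \|x - y\|$.
\end{assump}

The next theorem is the inequality from which both bounds follow.

\begin{teo} \label{window}
Let Assumptions~\ref{amodel} and~\ref{alips} hold, let $\delta \geq
0$, and let $W$ be a window whose decrease is at most
$\alpha\delta^{p+1}$. Then, for all $j, k \in W$ and $i \in I_j$,
\begin{equation} \label{key}
| [g_P(x^{k+1})]_i | \leq C\delta^p + L_g |k-j|^{p/(p+1)} \delta.
\end{equation}
For $j = k$, the last term is absent and Assumption~\ref{alips} is not
needed.
\end{teo}

\begin{pro}
Adding (\ref{descent}) over~$W$ gives $\sum_{r \in W} s_r^{p+1} \leq
\delta^{p+1}$. In particular $s_j \leq \delta$, so (\ref{block})
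yields $|[g_P(x^{j+1})]_i| \leq C\delta^p$. The points $x^{j+1}$ and
$x^{k+1}$ are joined by $|k-j|$ steps of~$W$, whose total length is at
most $|k-j|^{p/(p+1)}\delta$ by H\"older's inequality.
Assumption~\ref{alips} now gives~(\ref{key}).
\end{pro}

We can now prove the main theorem.

\begin{teo} \label{main}
Let Assumption~\ref{amodel} hold, let $\varepsilon > 0$ and $\ftarget
\leq f(x^0)$, and write $\Delta = f(x^0) - \ftarget$.
\begin{description}
\item[(a)] At most $(\Delta/\alpha)(C/\varepsilon)^{(p+1)/p}$
  iterations~$k$ satisfy both $f(x^{k+1}) > \ftarget$ and
  $|[g_P(x^{k+1})]_i| > \varepsilon$ for some $i \in I_k$.

\item[(b)] If Assumptions~\ref{acycle} and~\ref{alips} also hold, then
  at most
  \begin{equation} \label{bound}
  B = \frac{\Delta}{\alpha} \max\left\{
  \left( \frac{2C}{\varepsilon} \right)^{(p+1)/p}, \;
  \mbar^p \left( \frac{2L_g}{\varepsilon} \right)^{p+1} \right\}
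  \end{equation}
  cycles end with $f > \ftarget$ and produce an iterate with
  $\|g_P\|_\infty > \varepsilon$. In particular, the first
  iteration~$k$ of some cycle of index at most $B+1$ satisfies $f(x^k)
  \leq \ftarget$ or $\|g_P(x^{k+1})\|_\infty \leq \varepsilon$.
\end{description}
\end{teo}

\begin{pro}
Consider disjoint windows that end with $f > \ftarget$. Since $f(x^k)$
is nonincreasing, their decreases add up to at most~$\Delta$. Hence,
for any $\delta > 0$, Theorem~\ref{window} applies to all but at most
$\Delta/(\alpha\delta^{p+1})$ of them. For~(a), take single iterations
as windows and $\delta = (\varepsilon/C)^{1/p}$. For~(b), take cycles
as windows and
\[
\delta = \min\left\{ \left( \frac{\varepsilon}{2C} \right)^{1/p}, \;
\frac{\varepsilon}{2 L_g \mbar^{p/(p+1)}} \right\}.
\]
In both cases the right-hand side of~(\ref{key}) is at
most~$\varepsilon$, and in~(b) every index~$i$ is covered, by
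Assumption~\ref{acycle}. This proves the two counts. Finally, one of
the cycles $0, \dots, \lfloor B \rfloor$ is not counted in~(b). Either
all the iterates it produces have $\|g_P\|_\infty \leq \varepsilon$,
or the next cycle starts with $f \leq \ftarget$.
\end{pro}

Bounds on evaluations follow at once. For $r \geq 2$, the $r$th trial
of an iteration has $\sigma \geq \tau_1^{r-2}\sigma_{\min}$, and it is
accepted if $\sigma \geq L + \alpha$. Therefore, each iteration
evaluates~$f$ at no more than $2 + \max\{0, \lceil
\log_{\tau_1}((L+\alpha)/\sigma_{\min}) \rceil\}$ trial points.

\medskip
\noindent
\textbf{Remark 1.} If the blocks within each cycle are pairwise
disjoint, as in the usual cyclic rule, the steps of a cycle are
orthogonal. When $W$ is a cycle, H\"older's inequality then gives
$\|x^{k+1} - x^{j+1}\|^2 \leq \sum_{r \in W} s_r^2 \leq
\mbar^{(p-1)/(p+1)} \delta^2$ in the proof of Theorem~\ref{window}.
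So $\mbar^p$ may be replaced with $\mbar^{(p-1)/2}$ in~(\ref{bound}).

\medskip
\noindent
\textbf{Remark 2.} The same argument proves the convergence result
\cite[Theorem~4.3]{aabmm}, in which Assumption~\ref{alips} is not
made. Let $\omega$ be the modulus of continuity of~$g_P$ on the
compact set~$\Omega$, and write the decrease of cycle~$t$ as
$\alpha\delta_t^{p+1}$. Using $\omega$ in the last line of the proof
of Theorem~\ref{window} gives $\|g_P\|_\infty \leq C\delta_t^p +
\omega(\mbar\delta_t)$ at every iterate produced by that cycle. Since
$f$ is bounded below, $\delta_t \to 0$, and so $g_P(x^k) \to 0$.

\section{Discussion} \label{discussion}

Theorem~\ref{main}(a) is \cite[Theorem~5.1]{aabmm}, with the constant
of that theorem given by $c = \alpha C^{-(p+1)/p}$. The bound on the
cycle index obtained in \cite[Theorem~5.8]{aabmm} is
\[
\frac{\Delta}{c\,(\varepsilon/2)^{(p+1)/p}} +
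\frac{\Delta}{\alpha\,(\varepsilon/(2\mbar L_g))^{p+1}} + 1.
\]
The bound $B+1$ is never larger: it divides the second term by~$\mbar$
and replaces the sum of the first two terms with their maximum.

Two conventions are tacit in~\cite{aabmm}. The first is that
$\sigma_{\min} \leq \tau_2(L+\alpha)$, in which case $C$ is exactly
the constant of \cite[Theorem~3.1]{aabmm}. For unrestricted
$\sigma_{\min}$, the constant must depend on it. Indeed, take $M_k(x)
= f(x) = -\alpha x$ on $[0,2]$, $x^0 = 0$, and exact subproblem
solutions. While $x^k < 1$, the trial with $\sigma = 0$ is rejected,
and a large $\sigma_{\min}$ makes the accepted steps arbitrarily
short. The second convention is that cycle~$0$ visits every
coordinate. Read literally, \cite[Assumption~A3]{aabmm} guarantees
this only for the later cycles. Under that reading one discards
cycle~$0$ and adds one to the bound, here and in~\cite{aabmm} alike.

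It remains to see whether so short an argument loses anything. In
\cite[Section~6]{aabmm}, it was observed that the method can follow
Powell's cycling example for a number of iterations that grows
with~$p$. We compose the bilinear part of Powell's
function~\cite{powell} with sines, so that his closed path unrolls
into a staircase, and we add a small slope. This gives a matching
lower bound.

\begin{teo} \label{sharp}
Let the parameters of Algorithm~\ref{cda}.1 satisfy $\sigma_{\min} =
\alpha$, let $\varepsilon, \Delta > 0$, and let $\mbar = 3q$ for an
integer $q \geq 1$. There are a problem~(\ref{problem}) with $n = 3$
and a run of the algorithm for which Assumptions
\ref{amodel}--\ref{alips} hold, with any $L > 0$ and $L_g = 3$, and
such that $f(x^k) > f(x^0) - \Delta$ and $\|g_P(x^k)\|_\infty >
\varepsilon$ for all
\[
k < N := \frac{\Delta}{(p+1)\alpha}
\left( \frac{\mbar}{6\pi\varepsilon} \right)^{p+1}.
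\]
In this run, every trial point is a global minimizer of~$Q$
on~$\Omega_k$.
\end{teo}

\begin{pro}
Let $e = (1,1,1)^T$ and
\[
F(y) = \sin y_1 \sin y_2 - \sin y_1 \sin y_3 + \sin y_2 \sin y_3.
\]
Let $\Gamma$ be the polygonal path that starts at $(\pi/4)e$ and
increases $y_1, y_2, y_3, y_1, \dots$ in turn, each time by~$\pi$. The
edges along which $y_1$, $y_2$, and $y_3$ vary lie in the planes
\[
y_2 = y_3, \qquad y_1 = y_3 + \pi, \qquad y_1 = y_2,
\]
respectively. On these planes, $F$ equals $\sin^2 y_3$, $\sin^2 y_3$,
and $\sin^2 y_1$. Each plane is parallel to~$e$, and the coordinates
that are fixed along an edge belong to $\pi/4 + \pi\mathbb{Z}$.
Therefore, on the whole line containing any edge,
\begin{equation} \label{edge}
F = 1/2 \quad \mbox{and} \quad e^T \nabla F = 1.
\end{equation}
The partial derivative of~$F$ along the edge vanishes, so at each
point of~$\Gamma$ one of the other two is at least~$1/2$.

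Put $h = 2\varepsilon$ and $s = \pi h/q = 6\pi\varepsilon/\mbar$, and
define
\begin{gather*}
f(x) = -h^2 F(x/h) - (p+1)\alpha s^p e^T x, \\
\ell = x^0 = (\pi h/4) e, \qquad u = \ell + ((N+3)s + \varepsilon) e.
\end{gather*}
In each cycle, select $\{1\}$ for $q$ iterations, then $\{2\}$ for $q$
iterations, and then $\{3\}$ for $q$ iterations. Let $M_k$ be~$f$ with
the variables outside~$I_k$ fixed at their values in~$x^k$.
Assumptions~\ref{amodel} and~\ref{acycle} clearly hold. The rows of
$\nabla^2 f$ have norm at most $\sqrt{6}$, and $[g_P(x)]_i$ is the
median of $\ell_i - x_i$, $-\partial_i f(x)$, and $u_i - x_i$. Hence
Assumption~\ref{alips} holds with $L_g = 3$.

We show by induction that, for $k < N$, $x^k$ is the point of
$h\Gamma$ at arc length~$ks$ from~$x^0$. Suppose this holds for
some~$k < N$. Then every coordinate of~$x^k$ is more than $3s +
\varepsilon$ below its upper bound. Since the edges of $h\Gamma$ have
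length~$qs$, the free coordinate is the one that varies along the edge
ahead of~$x^k$. By~(\ref{edge}), adding $d$ to this coordinate
changes~$f$ by $-(p+1)\alpha s^p d$. For $\sigma = 0$, the minimizer
of~$Q$ is at the upper bound, and it is rejected because $d^p > (3s)^p
> (p+1)s^p$. For the next value, $\sigma = \alpha$, the minimizer of
$-(p+1)\alpha s^p d + \alpha|d|^{p+1}$ is $d = s$. This step
decreases~$f$ by $(p+1)\alpha s^{p+1} = \Delta/N$ and is accepted,
which completes the induction.

Thus, for $k < N$, we have $f(x^k) = f(x^0) - k\Delta/N > f(x^0) -
\Delta$. Moreover, some index~$i$ has $-\partial_i f(x^k) > h/2 =
\varepsilon$. As $u_i - x_i^k > \varepsilon$, it follows that
$[g_P(x^k)]_i > \varepsilon$.
\end{pro}

For $\varepsilon \leq 1$, the ratio of $\mbar B$ to~$N$ in this
example is bounded independently of $\varepsilon$, $\Delta$,
and~$\mbar$. So the order $\Delta(\mbar/\varepsilon)^{p+1}$ for the
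number of iterations cannot be improved under
Assumptions~\ref{amodel}--\ref{alips}. The case $q = 1$ shows that the
exponent of~$\varepsilon$ is attained by the usual cyclic rule. In the
iterations considered, $f$ is affine in the free variable, so the
model is also its Taylor polynomial in that variable.

\section{Conclusions} \label{concl}

The two complexity bounds of~\cite{aabmm} correspond to the two terms
of inequality~(\ref{key}). The term of order $\delta^p$ is the error
left in a block when it is updated, and it gives the exponent
$(p+1)/p$. The term of order~$\delta$ is the change caused by the
other steps of the cycle, and it gives the exponent $p+1$.
Theorem~\ref{sharp} shows that this second effect does occur.

In that example, the box and the mixed derivatives of~$f$ of order
greater than two grow as $\varepsilon \to 0$. The example does not
decide whether a better bound holds on a fixed box or, for $p \geq 2$,
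when all the derivatives of order~$p$ have a fixed Lipschitz constant.

\end{document}
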